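# COMPLEXITY OF KKT POINTS AND LOCAL MINIMIZERS OF THE CUBIC TRUST REGION SUBPROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a quadratic objective, the local nonglobal minimizer of the trust region subproblem is characterized by second-order conditions and can be found in polynomial time. We study objectives of degree three, with the dimension part of the input. When the tolerance is written in binary, finding an approximate KKT point on the unit ball is CLS-complete, and finding an approximate second-order KKT point is PLS-complete. Finding a point within distance $1/4$ of some local minimizer is $\exists\mathbb R$-hard, and hence NP-hard. All three lower bounds also hold for cubic forms on the sphere and for quartically regularized cubics. In particular, computing any one real eigenvector of a symmetric third-order tensor to high accuracy is CLS-hard. Finally, we classify the problem of testing local optimality under a fixed number of polynomial inequalities of fixed degrees. It is polynomially solvable if all data are quadratic, or if one polynomial is cubic and the others are affine. For every other pattern of degrees it is $\forall\mathbb R$-complete.

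**Key words.** trust region subproblem, local minimizer, optimality condition, tensor eigenvector, computational complexity

**AMS subject classifications.** 90C26, 90C46, 90C60, 15A69

## 1. Introduction.

Let $f:\mathbb R^n\to\mathbb R$ be a rational polynomial of degree at most three. The *cubic* trust region subproblem and its equality version are

$$\text{(CI)}\quad \min f(x)\ \ \text{s.t. } x^Tx\le1,\qquad\qquad \text{(CE)}\quad \min f(x)\ \ \text{s.t. } x^Tx=1 .$$

When $f$ is homogeneous, the KKT points of (CE) are the real eigenvectors of a symmetric tensor [13, 14]. Third-order regularization methods [6] lead to the companion problem

$$\text{(CR)}\quad \min\ f(x)+\|x\|^4 .$$

For quadratic $f$, local solutions of (CI) and (CE) are well understood. Martínez [17] showed that at most one of them is not global. Wang and Xia [23] proved that this one always satisfies the second-order sufficient condition. They deduced a polynomial-time algorithm that finds it or reports that there is none. Their proof uses the vanishing of the third derivative of $f$, and the conclusion fails without it.

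EXAMPLE 1.1. *Let $n=2$ and $f(x)=x_1(1-x_1)^2+1-x^Tx$. Then $(1,0)$ is a strict local minimizer of* (CI)*, and it is not global since $f(-1,0)=-4$. The Hessian of the Lagrangian vanishes in the tangent direction.*

One might hope that a higher-order condition repairs this. For *unconstrained* cubics it does: Ahmadi and Zhang [2] characterized the local minimizers by a polynomially checkable condition and found one by semidefinite programming. Global minimization of (CE) is NP-hard by Nesterov [19], but this says nothing about local solutions, which are what numerical methods aim for.

We show that on the ball each standard notion of a local solution is hard, at its own level of difficulty. The dimension is part of the input, and the tolerance $\epsilon$ is written in binary.

| Task | (CI) and (CR) | (CE), with $f$ a cubic form |
|---|---|---|
| Find an $\epsilon$-KKT point | CLS-complete | CLS-hard |
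| Find a second-order $\epsilon$-KKT point | PLS-complete | PLS-complete |
| Get within $1/4$ of a local minimizer | $\exists\mathbb R$-hard | $\exists\mathbb R$-hard |
| Decide if a local nonglobal minimizer exists | $\exists\mathbb R$-hard | $\exists\mathbb R$-hard |

The first two rows concern running times polynomial in $\log(1/\epsilon)$. They do not exclude times polynomial in $1/\epsilon$. The third row says that roughly locating any local minimizer is at least as hard as deciding whether an arbitrary system of polynomial inequalities has a real solution.

We also determine when an efficiently checkable necessary and sufficient condition can exist. Fix the number of inequality constraints and all degrees. Unless $\mathrm P=\exists\mathbb R$, local optimality is decidable in polynomial time in exactly two cases: all data are quadratic, or one polynomial is cubic and the others are affine.

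The closest earlier results concern other feasible sets. Over polytopes, testing local optimality of a quadratic is hard by Murty and Kabadi [18], and finding a local minimizer is NP-hard by Ahmadi and Zhang [3]. Fearnley, Goldberg, Hollender, and Savani [10, 11] proved CLS-completeness of KKT points over a box, even for quadratics. Their theorem is our starting point. It does not transfer to the ball through squared slack variables, since these create easily found stationary points. Kontogiannis, Panageas, and Pollatos [15] proved PLS-completeness of constrained second-order points for general smooth objectives. Ahmadi and Hall [1] proved hardness of approximating critical points of unconstrained polynomials, where such points need not exist.

For tensors, the NP-hardness results of Hillar and Lim [13] on eigenvectors concern a prescribed or extremal eigenvalue. To our knowledge, no hardness result was known when any real eigenvector is acceptable. Recent work on tractable subclasses includes [8, 16].

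Section 2 collects definitions and known results. Section 3 embeds quartic polynomials in cubics without creating spurious stationary points. Sections 4 and 5 apply this to KKT points and to local minimizers. Section 6 contains the classification, and section 7 states two open questions.

We write $\|\cdot\|$ for the Euclidean norm and $a_+=\max\{a,0\}$. A *form* is a homogeneous polynomial, and a *quadratic map* is a vector of quadratic forms. A form is *nonsingular* if its gradient vanishes at no nonzero real point. All input data are rational, and time is measured in the bit model.

## 2. Optimality conditions and complexity classes.

DEFINITION 2.1. *Let $0<\epsilon<1$.*

(1) *A point $x$ with multiplier $\mu$ is an $\epsilon$-KKT point of* (CE) *if*
$$\|\nabla f(x)+\mu x\|\le\epsilon,\qquad |x^Tx-1|\le\epsilon .$$
*It is of second order if also $d^T(\nabla^2f(x)+\mu I)d\ge-\epsilon\|d\|^2$ whenever $d^Tx=0$.*

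(2) *For an unconstrained objective $\Phi$, such as that of* (CR)*, the two conditions are $\|\nabla\Phi(x)\|\le\epsilon$ and $\nabla^2\Phi(x)\succeq-\epsilon I$.*

(3) *For* (CI)*, we require either* (1) *with $\mu\ge0$, or* (2) *for $\Phi=f$ with $x^Tx\le1$.*

The class PLS consists of the search problems solvable by local search with polynomial-time steps. Its subclass CLS equals $\mathrm{PPAD}\cap\mathrm{PLS}$. See [10] for this identity and for evidence that CLS is not polynomially solvable.

THEOREM 2.1 (see [10, 11, 22]). *Let tolerances be written in binary.*

(1) *Let $\Phi$ and $\nabla\Phi$ be Lipschitz on a box, with a given constant, and be given by well-behaved arithmetic circuits in the sense of* [10]*. (This covers the piecewise polynomials of fixed degree used below.) Finding a point of the box at which $-\nabla\Phi$ is within $\epsilon$ of the normal cone is in* CLS.

(2) *Given a quadratic $q$ and $\delta>0$, it is* CLS*-hard to find $\xi\in[-1,1]^\ell$ such that, for every $i$,*
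$$|\partial_iq(\xi)|\le\delta\ \text{ if }|\xi_i|<1,\qquad \xi_i\,\partial_iq(\xi)\le\delta\ \text{ if }|\xi_i|=1. \tag{2.1}$$

(3) *Given nonnegative integers $w_{ij}=w_{ji}$, it is* PLS*-hard to find a locally maximal cut, that is, $\xi\in\{\pm1\}^\ell$ with $\xi_i\sum_{j\ne i}w_{ij}\xi_j\le0$ for all $i$.*

The class $\exists\mathbb R$ consists of the problems reducible to real solvability of a system of polynomial inequalities. It contains NP, and $\forall\mathbb R$ is the class of complements. We call a search task $\exists\mathbb R$-hard if one call to it decides an $\exists\mathbb R$-hard problem in polynomial time.

THEOREM 2.2 (see [20] and [5, Chapter 14]).

(1) *Deciding whether given quadratic polynomials have a common zero in the unit ball is $\exists\mathbb R$-hard.*

(2) *First-order sentences over $\mathbb R$ with a fixed number of variables and densely encoded polynomials are decidable in polynomial time.*

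(3) *Let a subset of $\mathbb R$ be defined by an existential formula of length $L$ whose polynomials have bounded degree. Each of its nonzero boundary points has absolute value greater than $2^{-2^K}$, where $K$ is a fixed polynomial in $L$.*

## 3. From quartic polynomials to cubics on the sphere.

Let $Q:\mathbb R^N\to\mathbb R^M$ be a quadratic map with Jacobian $J(y)$, where $M\ge2$. Let $r=r_1+r_2+r_3$, where $r_j$ is a form of degree $j$. We will simulate the quartic
$$p(y)=\|y\|^4-\|Q(y)\|^2+r(y).$$
For $0<\kappa<1$ put $\hat r(t,y)=\kappa r_3(y)+\kappa^2t\,r_2(y)+\kappa^3t^2r_1(y)$. With $x=(t,y,u)\in\mathbb R\times\mathbb R^N\times\mathbb R^M$, define

$$T(x)=-\tfrac83t^3-4t\|y\|^2-3t\|u\|^2-2u^TQ(y)+\hat r(t,y),\tag{3.1}$$
$$f(x)=T(x)+t(x^Tx-1),\tag{3.2}$$
$$F(y,u)=(\|y\|^2+\|u\|^2)^2+\|u\|^2-2u^TQ(y)+\hat r(1,y).\tag{3.3}$$

The *three instances* are (CE) with the cubic form $T$, (CI) with $f$, and (CR) with total objective $F$.

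The coupling $u^TQ(y)$ is Nesterov's device [19] for passing from quartics to cubics. The other terms are chosen to control all stationary points. On the sphere,
$$T=-\tfrac83+\tfrac43(1-t)^2(2+t)+t\|u\|^2-2u^TQ(y)+\hat r. \tag{3.4}$$
Near $e=(1,0,0)$, the first three terms behave like the quadratic $4(1-t)^2+\|u\|^2$ plus a constant. On the sphere, this quadratic has a minimizer at $e$ that is flat to fourth order in $y$. By [23], a quadratic allows such degeneracy only at a global minimizer. We place the hard problem there.

Writing $\mu=8t+\nu$, the equation $\nabla T(x)+\mu x=0$ becomes

$$\nu t=4\|y\|^2+3\|u\|^2-\partial_t\hat r,\tag{3.5}$$
$$\nu y-2J(y)^Tu+\nabla_y\hat r=0,\tag{3.6}$$
$$(2t+\nu)u=2Q(y).\tag{3.7}$$

For $d=(\tau,a,\omega)$ we have
$$\begin{aligned}d^T(\nabla^2T+\mu I)d={}&(\nu-8t)\tau^2-16\tau y^Ta-12\tau u^T\omega\\&+\nu\|a\|^2+(2t+\nu)\|\omega\|^2-4u^TQ(a)-4\omega^TJ(y)a+d^T\nabla^2\hat r\,d.\end{aligned}\tag{3.8}$$

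The equation $\nabla F=0$ is (3.6)–(3.7) with $t=1$ and $\nu=4\|y\|^2+4\|u\|^2$. The Hessian form of $F$ at $(a,\omega)$ is the right-hand side of (3.8) with $\tau=0$, plus $8(y^Ta+u^T\omega)^2$. For the ball we will use
$$\partial_tf=-1-5t^2-3\|y\|^2-2\|u\|^2+\partial_t\hat r.\tag{3.9}$$

LEMMA 3.1. *Let $N\ge2$ and $Q(y)=(y_iy_j)_{i\ne j}$, so that $p(y)=\sum_iy_i^4+r(y)$. Given $r$ and $\eta>0$, one can compute $\kappa$ in polynomial time with the following property. At every $\kappa^5$-KKT point of any of the three instances, $Y=\operatorname{sign}(t)\,y/\kappa$ satisfies $\|\nabla p(Y)\|\le\eta$. If the point is of second order, then also $\nabla^2p(Y)\succeq-\eta I$. Here $t=1$ for* (CR).

*Proof.* The constants in $O(\cdot)$ are independent of $\kappa$ and are bounded by a fixed polynomial in $N$ and the largest absolute coefficient of $r$. We take $\kappa$ small relative to them. It suffices to prove both conclusions with $O(\kappa^2)$ in place of $\eta$.

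Consider (CE) first, allowing any tolerance $O(\kappa^5)$. Then $\|x\|\le2$, and (3.5)–(3.7) hold up to $O(\kappa^5)$. By (3.5),
$$t(2t+\nu)=2t^2+4\|y\|^2+3\|u\|^2+O(\kappa^2)\ge1 .$$
Thus $2t+\nu$ has the sign of $t$ and absolute value at least $1/2$. At a second-order point, apply (3.8) to $d=(0,0,\omega)$ with $0\ne\omega\perp u$. This gives $2t+\nu\ge-O(\kappa^5)$, and so $t>0$. At a first-order point we may replace $(x,\mu)$ by $(-x,-\mu)$. In both cases we can assume $t>0$ and $2t+\nu\ge1/2$.

We next show that $s=\|y\|$ is $O(\kappa)$. Suppose $s\ge\kappa$. Then (3.5) gives $\nu t\ge(4-O(\kappa^2))s^2>0$. Hence $t/(2t+\nu)\le1/2$, and (3.7) gives $t\|u\|\le\|Q(y)\|+O(\kappa^5)$. Take the inner product of (3.6) with $ty$ and use $J(y)y=2Q(y)$:
$$\nu ts^2=4t\,u^TQ(y)+O(\kappa s^3)\le4\|Q(y)\|^2+O(\kappa s^3).$$
Therefore
$$s^4/N\le\textstyle\sum_iy_i^4=s^4-\|Q(y)\|^2\le O(\kappa s^3),$$
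which proves $s=O(\kappa)$.

Now (3.7) gives $u=O(\kappa^2)$. In turn,
$$t=1+O(\kappa^2),\qquad \nu=4\|y\|^2+O(\kappa^4),\qquad u=Q(y)+O(\kappa^4).\tag{3.10}$$
Substitution in (3.6) yields $\kappa^3\nabla p(Y)=O(\kappa^5)$.

For the second-order statement, let $\|a\|=1$ and put
$$\omega=J(y)a=O(\kappa),\qquad \tau=-(y^Ta+u^T\omega)/t=-y^Ta+O(\kappa^3).$$
Then $d\perp x$ and $\|d\|=O(1)$. By (3.10), the right-hand side of (3.8) is
$$8(y^Ta)^2+4\|y\|^2-2\|J(y)a\|^2-4Q(y)^TQ(a)+\kappa^2a^T\nabla^2r(Y)a+O(\kappa^4).$$
This equals $\kappa^2a^T\nabla^2p(Y)a+O(\kappa^4)$, so $\nabla^2p(Y)\succeq-O(\kappa^2)I$.

For (CI), (3.9) gives $\partial_tf\le-1/2$ on the ball, which excludes the second alternative in Definition 2.1(3). Also $\nabla f=\nabla T+2tx+(x^Tx-1)e$, and the forms $\nabla^2f$ and $\nabla^2T+2tI$ agree on $x^\perp$. Hence $(x,\mu+2t)$ is a $2\kappa^5$-KKT point of (CE) of the same order.

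For (CR), we have $t=1$ and $\nu\ge4s^2$ from the start. The proofs of $s=O(\kappa)$, of (3.10), and of the gradient estimate apply without an a priori bound on the point. In the Hessian, $8(y^Ta+u^T\omega)^2$ supplies the term $8(y^Ta)^2$. ∎

When $r=0$, local minimizers can be followed exactly.

LEMMA 3.2. *Let $r=0$ and $\gamma(y)=\|Q(y)\|/\|y\|^2$, and suppose $\max\gamma>1$. Each of the three instances has the following properties.*

(1) *Every local minimizer has $y\ne0$, and $y/\|y\|$ is a local maximizer of $\gamma$ on the unit sphere.*

(2) *All local minimizers with $\gamma(y)=2$ have the same objective value and satisfy $\|y\|>1/2$.*

(3) *If $\gamma$ has a local nonglobal maximizer on the unit sphere with value greater than $1$, then the instance has a local nonglobal minimizer.*

*Proof.* Consider (CE), and write $s=\|y\|$, $\sigma=\|u\|$. For $y\ne0$,
$$T(x)\ge R_\gamma(t,s,\sigma):=-\tfrac83t^3-4ts^2-3t\sigma^2-2\gamma\sigma s^2,\qquad\gamma=\gamma(y),\tag{3.11}$$
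with equality if $u$ is a nonnegative multiple of $Q(y)$. By (3.4), along $\sigma=\gamma s^2$ near $e$ we have
$$R_\gamma=-\tfrac83+(1-\gamma^2)s^4+O(s^6).\tag{3.12}$$
Thus $e$ is not a local minimizer.

Let $x$ be a local minimizer. As in the previous proof, $t>0$ and $2t+\nu>0$. By (3.7), $u$ is a positive multiple of $Q(y)$. If $y=0$, then $x=e$, so $y\ne0$. Now (3.5) gives $\nu>0$, and the inner product of (3.6) with $y$ gives $\nu=4\gamma\sigma$. In particular $\gamma,\sigma>0$. We can therefore vary the direction of $y$ while keeping $t,s,\sigma$ fixed and $u$ parallel to $Q(y)$. Equality in (3.11) proves (1).

Substituting $\nu=4\gamma\sigma$ in (3.7) and (3.5), we obtain
$$s^2=t\sigma/\gamma+2\sigma^2,\qquad \sigma=\tfrac4{11}(\gamma-1/\gamma)\,t .$$
Together with $t^2+s^2+\sigma^2=1$, these determine $(t,s,\sigma)$ from $\gamma$. For $\gamma=2$ they give $s^2=105/262$. This proves (2).

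Let $\hat y$ be as in (3), with value $\gamma$. Minimize $R_\gamma$ over $t^2+s^2+\sigma^2=1$ with $s,\sigma\ge0$. The minimum is below $-8/3$ by (3.12), whereas $R_\gamma\ge-8/3$ if $s\sigma=0$. Hence $s,\sigma>0$ at a minimizer. By (3.11), the point $(t,s\hat y,\sigma Q(\hat y)/\gamma)$ is a local minimizer of $T$. A direction with larger $\gamma$ gives a smaller value, which proves (3).

By (3.9), every local minimizer of (CI) lies on the sphere, where $f=T$. Conversely, at a local minimizer of (CE) we have $\nabla f=-\mu'x$ with $\mu't=-\partial_tf>0$. Thus $\mu'>0$, and near this point $f$ strictly decreases in the outward radial direction. So (CI) and (CE) have the same local minimizers.

For (CR), use $R_\gamma=(s^2+\sigma^2)^2+\sigma^2-2\gamma\sigma s^2$ on $s,\sigma\ge0$, with the origin in place of $e$ and $0$ in place of $-8/3$. The argument is the same. The stationarity equations give $s^2=\sigma/\gamma+2\sigma^2$ and $\sigma=(\gamma-1/\gamma)/3$, so $s^2=3/4$ when $\gamma=2$. ∎

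## 4. Finding first- and second-order KKT points.

We now encode box constraints in a quartic of the type required by Lemma 3.1. A chain of squarings acts as a wall at $\pm1$.

Let $q(\xi)=\frac12\xi^TH\xi+c^T\xi$ on $\mathbb R^\ell$ be scaled so that $|c_i|+\sum_j|H_{ij}|\le1/2$ for all $i$. For an integer $b\ge3$, set
$$\delta=2^{-b},\qquad K=4b,\qquad\eta=\delta^22^{-10K}.$$
In the variables $Y_{ij}$ with $1\le i\le\ell$ and $0\le j\le K$, define
$$p(Y)=\delta\,q(Y_{10},\dots,Y_{\ell0})+\sum_{i=1}^\ell\sum_{j=0}^K\big(Y_{ij}^2-Y_{i,j+1}\big)^2,\qquad Y_{i,K+1}:=0.\tag{4.1}$$
Its quartic part is $\sum Y_{ij}^4$.

LEMMA 4.1. *Suppose $\|\nabla p(Y)\|\le\eta$. Put $\xi_i=Y_{i0}$ if $|Y_{i0}|\le1-\delta$, and $\xi_i=\operatorname{sign}Y_{i0}$ otherwise. Then $\xi$ satisfies* (2.1)*. If also $\nabla^2p(Y)\succeq-\eta I$, then $|\xi_i|=1$ whenever $H_{ii}<-\delta$.*

*Proof.* If $A=\max|Y_{ij}|\ge2$, the corresponding partial derivative of $p$ has absolute value at least $4A^3-6A^2-2A\ge4$. Hence all $|Y_{ij}|<2$.

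Fix $i$. Write $z_j=Y_{ij}$, $\rho_j=z_j^2-z_{j+1}$, $g=\partial_iq(Y_{10},\dots,Y_{\ell0})$, and $\zeta=4^K\eta$. Then $|g|\le1$ and
$$|4z_0\rho_0+\delta g|\le\eta,\qquad|\rho_{j-1}-2z_j\rho_j|\le\eta/2\quad(1\le j\le K).\tag{4.2}$$

First we bound the $\rho_j$ from below. We have $\rho_K=z_K^2\ge0$. If $z_j\le0$, then $\rho_{j-1}\ge0$. If $z_j>0$, then (4.2) gives $(-\rho_{j-1})_+\le4(-\rho_j)_++\eta/2$. Thus $\rho_j\ge-\zeta$ for all $j$, and
$$\delta z_0g\le-4z_0^2\rho_0+2\eta\le18\zeta.\tag{4.3}$$

Second, we claim that $|z_0|<1+\delta$. Otherwise (4.2) gives $\rho_0\le\delta$. Whenever $|z_j|\ge1+\delta$ and $\rho_j\le\delta$, we get $z_{j+1}\ge1+\delta$. This forces $j<K$, and then $\rho_{j+1}\le\delta$ by (4.2). Induction gives a contradiction at $j=K$.

Third, suppose $|z_0|\le1-\delta$. If $j\ge1$ and $z_j<0$, then
$$|z_j|\le\rho_{j-1}\le2\zeta|z_j|+\eta/2,$$
so $|z_j|\le\eta$. Hence $|z_j|\le z_{j-1}^2+\zeta$ for either sign of $z_j$. Since $|z_j|<2$, induction gives $|z_j|\le(1-\delta)^{2^j}+4^j\zeta$. Also $(1-\delta)^{2^K}\le\exp(-8^b)\le\eta$. It follows that $|z_K|\le2\cdot16^K\eta$ and $\rho_K\le\eta$. Going back through (4.2), we obtain
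$$|\rho_j|\le2\zeta\ \text{ for all }j,\qquad\delta|g|\le9\zeta.\tag{4.4}$$

Rounding moves each coordinate by at most $\delta$, so it changes $g$ by at most $\delta/2$. As $36\zeta/\delta\le\delta/2$, (4.3) and (4.4) imply (2.1).

Finally, let $\nabla^2p(Y)\succeq-\eta I$ and $|z_0|\le1-\delta$. Take the direction $a$ supported on block $i$ with $a_0=1$ and $a_{j+1}=2z_ja_j$ for $j<K$. Then $\|a\|^2\le2\cdot16^K$, and
$$-\eta\|a\|^2\le a^T\nabla^2p(Y)a=\delta H_{ii}+8z_K^2a_K^2+4\sum_j\rho_ja_j^2\le\delta H_{ii}+16\zeta\|a\|^2 .$$
Thus $H_{ii}\ge-34\cdot16^K\zeta/\delta\ge-\delta$. ∎

THEOREM 4.1. *Let $n$ be part of the input and let $\epsilon$ be written in binary.*

(1) *Finding an $\epsilon$-KKT point is* CLS*-complete for* (CI) *and* (CR)*. It is* CLS*-hard for* (CE)*, even for cubic forms.*

(2) *Finding a second-order $\epsilon$-KKT point is* PLS*-complete for* (CI)*,* (CR)*, and* (CE)*, in the last case even for cubic forms.*

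*Proof.* Take an instance of Theorem 2.1(2), scale $q$ and the tolerance together, and decrease the tolerance to some $2^{-b}$. Apply Lemma 3.1 to the quartic (4.1), and then apply Lemma 4.1. This proves hardness in (1).

For (2), take an instance of Theorem 2.1(3). Put $W=1+2\sum_{i<j}w_{ij}$ and
$$q(\xi)=\frac1W\Big(\sum_{i<j}w_{ij}\xi_i\xi_j-\frac14\|\xi\|^2\Big),\qquad\delta=2^{-b}\le\frac1{4W}.$$
Then $H_{ii}=-1/(2W)<-\delta$. The two lemmas turn a second-order point into $\xi\in\{\pm1\}^\ell$ with $\xi_i\sum_{j\ne i}w_{ij}\xi_j\le3/4$ for all $i$. By integrality, the cut is locally maximal.

It remains to prove membership. Let $\Lambda\ge1$ bound $|f|$ and $\|\nabla f\|$ on $[-2,2]^n$, and put $P=3\Lambda/\epsilon^3$. On this box use
$$\Phi=f+P(x^Tx-1)_+^3\ \text{ for (CI)},\qquad\Phi=f+P|x^Tx-1|^3\ \text{ for (CE)}.$$
Then $\nabla\Phi=\nabla f+\mu x$ for an explicit $\mu$, and $\nabla^2\Phi$ differs from $\nabla^2f+\mu I$ by a multiple of $xx^T$. For (CI) we have $\mu\ge0$, and the penalty and its first two derivatives vanish on the ball. For (CR), let $\Phi$ be the objective. Use a box $[-R,R]^n$ such that $x^T\nabla\Phi(x)>\|x\|$ and $\Phi(x)>\Phi(0)$ whenever $\|x\|\ge R-1$. In all cases $\Phi$ is $C^2$, and $\Phi$, $\nabla\Phi$, $\nabla^2\Phi$ have Lipschitz constants of polynomial bit size on the box.

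A point supplied by Theorem 2.1(1) satisfies $x^T\nabla\Phi(x)\le\epsilon\|x\|$. This forces $x^Tx\le1+\epsilon$ for (CI), and $\|x\|<R-1$ for (CR). The point is therefore interior to the box and is an $\epsilon$-KKT point. This proves membership in CLS.

For PLS, start at $(1,0,\dots,0)$ for (CI) and (CE), and at $0$ for (CR). The sublevel set of the starting point stays away from the boundary of the box and meets the feasibility tolerance. Suppose a point of this set violates one of the two conditions in Definition 2.1(2). In polynomial time we can compute a short step, along $-\nabla\Phi$ or along a direction of curvature at most $-\epsilon/2$, that lowers $\Phi$ by at least $2^{-\mathrm{poly}}$. This follows from Taylor's formula. The decrease survives rounding to a fixed grid of polynomial bit size. Sending grid points outside the sublevel set to the starting point completes a PLS instance whose solutions are as required. ∎

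COROLLARY 4.1. *Given a symmetric third-order tensor $\mathcal T$ and $\epsilon$ in binary, it is* CLS*-hard to find any $x$ and $\lambda$ with $|x^Tx-1|\le\epsilon$ and $\|\mathcal T(x,x,\cdot)-\lambda x\|\le\epsilon$.*

*Proof.* Choose $\mathcal T$ with $\mathcal T(x,x,\cdot)=\nabla T(x)$. ∎

## 5. Finding a local minimizer.

Ahmadi and Zhang [3] observed that the position of any local minimizer of a homogeneous objective can reveal whether it is positive. We use this idea with the following family of quartics. Producing tiny constants by repeated squaring is standard [7, 21]. The additional property we need is nonsingularity.

LEMMA 5.1. *It is $\exists\mathbb R$-hard to decide whether a quartic form takes a negative value, even if the form is promised to be nonsingular. A nonsingular quartic form without negative values is positive definite.*

*Proof.* The second statement holds because a zero of a nonnegative form is a stationary point.

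Take quadratics $\phi_i$ as in Theorem 2.2(1), and add a slack variable to replace the ball by the sphere. Let
$$G(x)=\textstyle\sum_i\phi_i(x)^2+(x^Tx-1)^2 .$$
It is $\exists\mathbb R$-hard to decide whether $G$ has a zero. The critical values of $G$ form a finite set defined by an existential formula. By Theorem 2.2(3), the nonzero ones exceed $2^{-2^K}$ for some polynomially bounded $K\ge1$.

With the constant $z_0=1/8$, define
$$C(z_1,\dots,z_K)=\sum_{j=1}^K(z_j-z_{j-1}^2)^2+z_K^4-\tfrac1{16}z_K^2 .$$
This is negative at the point $a_j=8^{-2^j}$. Suppose $C(z)\le0$. Then $|z_K|\le1/4$ and $|z_j-z_{j-1}^2|\le|z_K|/4$, so inductively $|z_j|\le1/8$. Consequently
$$|z_j-a_j|\le\tfrac14|z_{j-1}-a_{j-1}|+\tfrac14|z_K| .$$
It follows that $|z_K-a_K|\le|z_K|/3$. Thus $|z_K|\le\frac32a_K$ and $C(z)>-2^{-2^K}$.

On $[-1/8,1/8]^K$, with $d_0=0$, we have
$$\begin{aligned}d^T\nabla^2C\,d&\ge2\sum_j(d_j-2z_{j-1}d_{j-1})^2-4\sum_j(z_j-z_{j-1}^2)d_{j-1}^2-\tfrac18d_K^2\\&\ge\big(\tfrac98-\tfrac12-\tfrac18\big)\|d\|^2 .\end{aligned}$$
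So the only stationary point of $C$ with $C\le0$ is its global minimizer. Its value is $-\theta$ for some $0<\theta<2^{-2^K}$.

Let $h(x,z,w)$ be the homogenization of $G(x)+C(z)$. Its restriction to $w=0$ is positive definite. A nonzero stationary point of $h$ has $h=0$ by Euler's identity, so it can be scaled to have $w=1$. Then $x$ and $z$ are stationary for $G$ and $C$, and $C(z)=-G(x)\le0$. This makes $\theta$ a critical value of $G$, which is impossible. Hence $h$ is nonsingular.

If $G$ has a zero, then $h$ takes the value $-\theta$. Otherwise $\min G$ is a positive critical value, so $\min G>\theta$ and $h$ is positive definite. ∎

LEMMA 5.2. *Let $h$ be a quartic form whose absolute coefficients sum to at most $1$. A rational quadratic map $Q_h$ with $\|Q_h(y)\|^2=\|y\|^4-h(y)$ can be computed in polynomial time.*

*Proof.* Write each term of $-h$ as $\pm c\,m_1m_2$, where $c>0$ and $m_1,m_2$ are quadratic monomials. It equals $\frac c2(m_1\pm m_2)^2-\frac c2(m_1^2+m_2^2)$. The negative parts are absorbed by $\|y\|^4=\sum_{i,j}(y_iy_j)^2$. This gives a sum of squares with nonnegative rational weights. Each weight $a/b=ab/b^2$ is a short sum of rational squares, by the binary expansion of $ab$. ∎

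THEOREM 5.1. *Let $n$ be part of the input. For* (CI)*, for* (CR)*, and for* (CE) *with a cubic form, both of the following tasks are $\exists\mathbb R$-hard:*

(1) *finding a point within distance $1/4$ of some local minimizer;*

(2) *deciding whether a local nonglobal minimizer exists.*

*Proof.* Let $h_0$ be a form from Lemma 5.1. In the variables $y=(y_0,y',y'')$ with $y_0\in\mathbb R$, put
$$h(y)=\beta\big(h_0(y')+2h_0(y'')\big),$$
where $\beta>0$ is small enough for Lemma 5.2. Take the three instances with $r=0$ and $Q=2Q_h$. On the unit sphere $\gamma^2=4(1-h)$, and $\gamma(1,0,0)=2$. Thus Lemma 3.2 applies.

Let $y$ be a local maximizer of $\gamma$ on the unit sphere. The projection from the sphere onto the unit ball that deletes $y_0$ is an open map. Hence $(y',y'')$ is a local minimizer of $h$ on that ball. If $h_0$ is positive definite, this point is the origin. If $h_0$ takes a negative value, the origin is not a local minimizer, and by nonsingularity neither is any other interior point. Therefore
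$$|y_0|=1\ \text{ if $h_0$ is positive definite},\qquad y_0=0\ \text{ otherwise}.\tag{5.1}$$

By Lemma 3.2(1)–(2), every local minimizer of the instance has $|y_0|>1/2$ in the first case and $y_0=0$ in the second. Any point within distance $1/4$ of one distinguishes the cases. This proves (1).

In the first case all local minimizers have the same value, so all are global. In the second case let $\bar y$ minimize $h_0$ on its unit sphere, with value $m<0$. For unit vectors $y$ with $\|y''\|^2\le2/3$,
$$h(y)\ge\beta m\big(\|y'\|^4+2\|y''\|^4\big)\ge\beta m .$$
Thus $(0,\bar y,0)$ is a local maximizer of $\gamma$ with value greater than $2$, and $(0,0,\bar y)$ has a larger value. Lemma 3.2(3) supplies a local nonglobal minimizer. This proves (2). ∎

Best rank-one approximation of a general third-order tensor amounts to maximizing a trilinear form over three unit spheres. Its local version is hard as well.

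COROLLARY 5.1. *It is $\exists\mathbb R$-hard to find a point within distance $1/4$ of some local maximizer of a trilinear form over a product of three unit spheres.*

*Proof.* Take $Q$ from the preceding proof, and let $Q(a,b)$ be its symmetric bilinear version. Put $B(a,b)=(a^Tb,Q(a,b))$ and $c^TB(a,b)=a^TS(c)b$, where $S(c)$ is symmetric. Let $(a,b,c)$ be a local maximizer with value $\lambda$. Then
$$B(a,b)=\lambda c,\qquad S(c)b=\lambda a,\qquad S(c)a=\lambda b,$$
and maximality in $c$ gives $\lambda\ge0$. All sufficiently close feasible points with the same value are also local maximizers.

If $\lambda=0$, this gives $S(c')b=0$ for all unit $c'$ near $c$, and by linearity for all $c'$. Since $S(1,0,\dots,0)=I$, we get $b=0$, a contradiction. So $\lambda>0$.

If $a\ne\pm b$, write $a=v\cos\varphi+w\sin\varphi$ and $b=v\cos\varphi-w\sin\varphi$. Here $v,w$ are unit eigenvectors of $S(c)$ for $\lambda$ and $-\lambda$. Varying $\varphi$ preserves the value, so $B(a,b)=\lambda c$ is locally constant. But its first coordinate is $\cos2\varphi$, a contradiction.

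Thus $a=\pm b$, and $a$ locally maximizes $\|B(a,a)\|^2=1+\|Q(a)\|^2$ on the unit sphere. Now apply (5.1). ∎

## 6. When local optimality can be tested in polynomial time.

Fix $m\ge0$ and positive integers $d_0,\dots,d_m$. Problem $\mathrm{LOC}(d_0,\dots,d_m)$ asks whether a given rational feasible point is a local minimizer of
$$\min g_0(x)\quad\text{s.t. } g_i(x)\le0,\ i=1,\dots,m,\qquad\deg g_i\le d_i .$$
The dimension is part of the input, and no constraint qualification is assumed.

The next lemma follows the method of Barvinok [4] and of Grigoriev and Pasechnik [12]. We prove it in the form we need.

LEMMA 6.1. *Fix $k$. Given polynomials $q=(q_1,\dots,q_k)$ of degree at most two, one can compute in polynomial time a first-order formula with $O(k)$ variables that defines the image of the unit ball under $q$.*

*Proof.* A slack variable replaces the ball by the unit sphere $\Sigma\subset\mathbb R^n$. Write $q_j=x^TA_jx+b_j^Tx+c_j$ with $A_j$ symmetric. Let $D=\operatorname{Diag}(1,\dots,n)$ and
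$$H(\lambda,\tau)=\lambda_0I+\sum_{j=1}^k\lambda_j(A_j+\tau D^j)+\lambda_{k+1}D^{k+1}.$$

We claim that, for all but finitely many $\tau$, this matrix has corank at most $k+1$ for every $\lambda\ne0$. Rescale $\lambda_j$ so that $A_j+\tau D^j$ becomes $\vartheta A_j+D^j$, where $\vartheta=1/\tau$. The complex $\vartheta$ for which the bound fails form an algebraic set, because $\lambda$ ranges over a projective space. This set omits $0$, since a nonzero polynomial of degree at most $k+1$ has at most $k+1$ roots. Hence it is finite.

Given $\bar x\in\Sigma$ and such a $\tau$, minimize $x^TD^{k+1}x$ over the points of $\Sigma$ at which each $q_j+\tau x^TD^jx$ takes its value at $\bar x$. A minimizer satisfies $q(x)=q(\bar x)+O(\tau)$. By the Fritz John conditions,
$$2H(\lambda,\tau)x+\textstyle\sum_{j=1}^k\lambda_jb_j=0\quad\text{for some }\lambda\ne0 .$$
Since $H$ is symmetric, deleting at most $k+1$ indices leaves a nonsingular principal submatrix $H_{\mathcal I\mathcal I}$. Cramer's rule then expresses $x$ as a rational function $x^{\mathcal I}(\lambda,\tau,\xi)$, where $\xi$ lists the deleted coordinates.

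Letting $\tau\to0$, we see that $q(\Sigma)$ is the closure of
$$\bigcup_{\mathcal I}\big\{q(x^{\mathcal I}(\lambda,\tau,\xi)):\ \det H_{\mathcal I\mathcal I}\ne0,\ \|x^{\mathcal I}\|=1\big\}.$$
There are $O(n^{k+1})$ sets $\mathcal I$. The polynomials involved have $O(k)$ variables and degree $O(n)$, so they can be computed by interpolation. ∎

THEOREM 6.1. *For fixed $m$ and $d_0,\dots,d_m$, problem $\mathrm{LOC}(d_0,\dots,d_m)$ is solvable in polynomial time if*

(a) *all $d_i\le2$, or*

(b) *one $d_i$ equals $3$ and all the others equal $1$.*

*In every other case it is $\forall\mathbb R$-complete.*

*Proof.* Move the given point to $0$, discard inactive constraints, and assume $g_0(0)=0$.

In case (a), apply Lemma 6.1 to $(x^Tx,g_0,\dots,g_m)$. Local optimality becomes a sentence with a fixed number of variables, and Theorem 2.2(2) decides it.

In case (b), we may assume that the cubic, say $c$, has not been discarded. Let $\mathcal C$ be the cone defined by the linear constraints. If $c$ is the objective, the question is whether $c\ge0$ on $\mathcal C$ near $0$. If $c$ is a constraint, add $g_0<0$ to the definition of $\mathcal C$. The question is then whether $c>0$ on $\mathcal C$ near $0$. Write $c\rhd0$ for the relevant property. The answer is yes if $\mathcal C$ is empty, so assume it is not.

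Choose rational coordinates $x=(\xi,w)$ such that $\mathcal C$ involves only $\xi$ and $\dim\xi\le m$. If $c\rhd0$, then $c(0,w)$ has a local minimum at $0$. Its linear part then vanishes, and in suitable rational coordinates $w=(y,z)$ its quadratic part is $z^TDz$ with $D\succ0$.

As in [2], its cubic part $R(y,z)$ can contain only monomials of degree at least two in $z$. Indeed, the cubic form $c(0,y,0)$ is nonnegative near $0$, so it vanishes. All nearby points $(y,0)$ are then local minimizers of $c(0,\cdot)$, so $\nabla_zc(0,y,0)=0$. These conditions can be checked in polynomial time, and we answer no if one fails.

Let $c_1,c_2$ be the linear and quadratic parts of $c$. After shifting $z$ by a linear function of $\xi$, we have $c_2=z^TDz+a(\xi,y)$. Put $\tilde c=c-R$. We claim that $c\rhd0$ if and only if $\tilde c\rhd0$.

Either property implies $c_1\ge0$ on the closure $\overline{\mathcal C}$, and $a\ge0$ on $\overline{\mathcal C}\cap\{c_1=0\}$. For a quadratic on a polyhedral cone, these first- and second-order conditions are sufficient for local optimality [9]. Hence $\frac34c_1+\frac12a\ge0$ on $\overline{\mathcal C}$ near $0$. Also $|R|\le\frac12z^TDz$ near $0$. So on $\overline{\mathcal C}$ near $0$,
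$$\tilde c(x)-\tfrac18c(2x)=\tfrac34c_1+\tfrac12c_2-R\ge0,\qquad c(x)-\tfrac18\tilde c(2x)=\tfrac34c_1+\tfrac12c_2+R\ge0 .$$
Since $\mathcal C$ is a cone, the claim follows.

Now $\tilde c=\sum_{|\alpha|\le3}\xi^\alpha q_\alpha(w)$ with a bounded number of polynomials $q_\alpha$ of degree at most two. Apply Lemma 6.1 to $x^Tx$, $\xi$, and the $q_\alpha$. Theorem 2.2(2) then decides whether $\tilde c\rhd0$.

We turn to the remaining patterns. Take a form $h$ from Lemma 5.1, scaled as in Lemma 5.2. Suppose some $d_i\ge4$. If $i=0$, use the objective $h(y)$. Otherwise use the constraint $h(y)+s^4\le0$ and the objective $-s$. Unused constraints are set to $-1\le0$. The origin is a local minimizer exactly when $h$ is positive definite.

If no degree is that large, there are $i\ne j$ with $d_i=3$ and $d_j\ge2$. In the variables $(s,y,u)$, put
$$g_j=\|y\|^2-s,\qquad g_i=s^2+\|u\|^2-2u^TQ_h(y),$$
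and use the objective $-s$ if $0\notin\{i,j\}$. Note that
$$g_i=h(y)+\|u-Q_h(y)\|^2+s^2-\|y\|^4 .$$
If $h$ is positive definite, only the origin satisfies both $g_i\le0$ and $g_j\le0$. If $h(y)<0$, take $u=Q_h(y)$ and $s$ slightly larger than $\|y\|^2$. Then $g_i$, $g_j$, and $-s$ are all negative at $(\lambda^2s,\lambda y,\lambda^2u)$ for every $\lambda>0$. Again the origin is a local minimizer exactly when $h$ is positive definite. This proves $\forall\mathbb R$-hardness.

Membership follows by a standard argument; compare [7]. Let $E$ be the set of feasible points with $g_0<0$. By Theorem 2.2(3), $\inf_{x\in E}x^Tx$ is either zero or greater than $2^{-2^K}$, with $K$ polynomially bounded. Thus the origin is not a local minimizer exactly when some $x\in E$ has $x^Tx<2^{-2^K}$. Repeated squaring writes this as an existential sentence of polynomial length. ∎

## 7. Conclusions.

The polynomial solvability of local problems for the trust region subproblem does not extend to cubic objectives unless standard complexity classes collapse. On the ball, computing first- and second-order points to high accuracy is complete for CLS and PLS, respectively. Locating a true local minimizer is $\exists\mathbb R$-hard even at constant accuracy. For a fixed number of inequalities of fixed degrees, Theorem 6.1 identifies every pattern that admits a polynomial-time test of local optimality, assuming $\mathrm P\ne\exists\mathbb R$.

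Two questions remain on the sphere. We have shown that finding an $\epsilon$-KKT point of (CE) is CLS-hard and lies in PLS, but we have not determined its exact class. We also do not know whether Corollary 4.1 holds for symmetric tensors of order four, which always have at least $n$ pairs of real eigenvectors.

## REFERENCES

[1] A. A. Ahmadi and G. Hall, *On approximate computation of critical points*, arXiv:2601.21917, 2026.

[2] A. A. Ahmadi and J. Zhang, *Complexity aspects of local minima and related notions*, Adv. Math., 397 (2022), 108119.

[3] A. A. Ahmadi and J. Zhang, *On the complexity of finding a local minimizer of a quadratic function over a polytope*, Math. Program., 195 (2022), pp. 783–792.

[4] A. I. Barvinok, *Feasibility testing for systems of real quadratic equations*, Discrete Comput. Geom., 10 (1993), pp. 1–13.

[5] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.

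[6] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint, *Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models*, Math. Program., 163 (2017), pp. 359–368.

[7] P. Bürgisser and F. Cucker, *Exotic quantifiers, complexity classes, and complete problems*, Found. Comput. Math., 9 (2009), pp. 135–170.

[8] C. Cartis and W. Zhu, *When is polynomial optimization SoS-exact? Sufficient regularization and strict Gram representations*, arXiv:2611.12697, 2026.

[9] L. Contesse, *Une caractérisation complète des minima locaux en programmation quadratique*, Numer. Math., 34 (1980), pp. 315–332.

[10] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, *The complexity of gradient descent: CLS = PPAD ∩ PLS*, J. ACM, 70 (2023), article 7.

[11] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, *The complexity of computing KKT solutions of quadratic programs*, in Proceedings of STOC, 2024, pp. 892–903.

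[12] D. Grigoriev and D. V. Pasechnik, *Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets*, Comput. Complexity, 14 (2005), pp. 20–52.

[13] C. J. Hillar and L.-H. Lim, *Most tensor problems are NP-hard*, J. ACM, 60 (2013), article 45.

[14] T. G. Kolda and J. R. Mayo, *Shifted power method for computing tensor eigenpairs*, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 1095–1124.

[15] A. Kontogiannis, I. Panageas, and V. Pollatos, *The computational complexity of avoiding strict saddle points in constrained optimization*, arXiv:2604.02285, 2026.

[16] J. B. Lasserre, *Benign cubic and quartic forms on the sphere*, arXiv:2610.31403, 2026.

[17] J. M. Martínez, *Local minimizers of quadratic functions on Euclidean balls and spheres*, SIAM J. Optim., 4 (1994), pp. 159–176.

[18] K. G. Murty and S. N. Kabadi, *Some NP-complete problems in quadratic and nonlinear programming*, Math. Program., 39 (1987), pp. 117–129.

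[19] Yu. Nesterov, *Random walk in a simplex and quadratic optimization over convex polytopes*, CORE Discussion Paper 2003/71, Louvain-la-Neuve, 2003.

[20] M. Schaefer, *Realizability of graphs and linkages*, in Thirty Essays on Geometric Graph Theory, J. Pach, ed., Springer, New York, 2013, pp. 461–482.

[21] M. Schaefer and D. Štefankovič, *Fixed points, Nash equilibria, and the existential theory of the reals*, Theory Comput. Syst., 60 (2017), pp. 172–193.

[22] A. A. Schäffer and M. Yannakakis, *Simple local search problems that are hard to solve*, SIAM J. Comput., 20 (1991), pp. 56–87.

[23] J. Wang and Y. Xia, *Closing the gap between necessary and sufficient conditions for local nonglobal minimizer of trust region subproblem*, SIAM J. Optim., 30 (2020), pp. 1980–1995.
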